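\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\amin}{\alpha_{\mathrm{min}}}
\newcommand{\kmin}{\kappa_{\mathrm{min}}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{An Elementary Proof of the Learning Curves for\\ Deep Structured Gaussian Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear random feature models are one of the few settings in which the effect of correlated weights on generalization can be computed exactly. Zavatone-Veth and Pehlevan found their learning curves with the replica trick, and the result was later rederived using free probability. Here, we give a short and complete proof that uses neither. It rests on one lemma about the diagonal entries of the resolvent of a single Gaussian layer at a real ridge. Iterating the lemma gives the minimum of the training objective, and one derivative of that minimum gives the generalization error. The proof covers every depth, fixed teachers, finite ridge, and all three ridgeless phases. It requires no bound on the covariance spectra, so it includes power laws.
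\end{abstract}

\section{Introduction}

Much of our quantitative understanding of overparameterized networks comes from models that are simple enough to solve \cite{belkin,bartlett,hastie}. The standard examples are random feature models, whose hidden weights are drawn once and whose readout is then fitted to data \cite{mei,rocks}. Zavatone-Veth and Pehlevan \cite{zvp} studied linear models of this kind with any number of layers and with correlated Gaussian weights in each layer. They found a closed formula for the generalization error, from which it follows that anisotropy beyond the first layer cannot help the ridgeless estimator. Their derivation uses the replica trick under a replica-symmetric ansatz, and is not rigorous.

The shortest derivation we know is due to Atanasov, Zavatone-Veth, and Pehlevan \cite{azp}. It takes little algebra once one grants the $S$-transform calculus and deterministic equivalents for products of free matrices, which they obtain diagrammatically. Rigorous work in the same direction relies on substantial random matrix theory. Bach \cite{bach} treats one unstructured layer using equivalents for products of two resolvents. Patil and LeJeune \cite{patil}, building on \cite{lejeune}, treat general feature matrices under an assumption of infinitesimal freeness. Schr\"oder et al.\ \cite{schroder} express the error of general Lipschitz features through their population covariance, using anisotropic multi-resolvent equivalents. These three risk theorems assume bounded covariances, which excludes the power-law spectra considered in \cite{zvp}. Dimension-free results allow such spectra, but concern models with at most one layer of random features \cite{cheng,defilippis}.

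In this note, we show that none of this machinery is needed. Our contributions are as follows:
\begin{itemize}
\item We prove the learning curves of \cite{zvp}, at finite ridge and in the ridgeless limit, without bounding the spectra. The only random matrix results that we import are three standard Gaussian estimates, stated in \S\ref{sec:layer}.
\item We reduce the analysis to the diagonal entries of one resolvent. Each entry is a Schur complement, and summing the entries gives a scalar equation that is monotone on the real line. There is no complex analysis, no freeness, and no estimate for a product of two resolvents.
\item We obtain the error of the Gibbs estimator from the same lemma, with no further estimates.
\end{itemize}

The individual devices are known. Row-deletion arguments for resolvents are classical \cite{silverstein}, and underlie the cavity calculation of \cite{rocks}. The fixed-point equations in Lemma \ref{lem:layer} are those of separable covariance matrices \cite{paul,couillet}, and the product rule they imply is an instance of the multiplicativity of Voiculescu's $S$-transform \cite{voiculescu}. The view that each layer rescales the ridge comes from \cite{lejeune,azp}. Passing from training error to test error is the idea of generalized cross-validation \cite{golub,hastie,patil,azp}. Sign symmetry is used as in \cite{simon}, and differentiation in the ridge as in \cite{dobriban}. What we add is an arrangement in which these devices suffice on their own, together with a moment bound that makes unbounded spectra harmless.

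\section{Preliminaries}

We use the model of \cite{zvp}. Fix a depth $L\ge0$. Let $G_0\in\mathbb{R}^{p\times n_0}$ and $G_\ell\in\mathbb{R}^{n_{\ell-1}\times n_\ell}$, for $1\le\ell\le L$, be independent standard Gaussian matrices, and let $\xi\sim\mathcal{N}(0,\eta^2I_p)$ be independent of them. Given positive-definite matrices $\Sigma_0,\dots,\Sigma_L$ and $\Gamma_1,\dots,\Gamma_{L+1}$ and a fixed teacher $w_*$, the inputs, labels, and features are
\[
X=G_0\Sigma_0^{1/2},\qquad y=\frac{Xw_*}{\sqrt{n_0}}+\xi,\qquad F=\frac{U_1\cdots U_L}{\sqrt{n_1\cdots n_L}},\qquad U_\ell=\Gamma_\ell^{1/2}G_\ell\Sigma_\ell^{1/2},
\]
with $F=I$ when $L=0$. For $\lambda>0$, the ridge estimator and its mean generalization error are
\[
\hat v=\argmin_v\Big\{\Big\|\frac{XFv}{\sqrt{n_0}}-y\Big\|^2+\lambda\big\|\Gamma_{L+1}^{-1/2}v\big\|^2\Big\},
\qquad
\epsilon_p=\frac1{n_0}\E\big\|\Sigma_0^{1/2}(F\hat v-w_*)\big\|^2 .
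\]
As observed in \cite{zvp}, the matrices $\Gamma_\ell$ can be absorbed into the other parameters. Set
\[
\tS_\ell=\Gamma_{\ell+1}^{1/2}\Sigma_\ell\Gamma_{\ell+1}^{1/2},\qquad
\tilde w_*=\Gamma_1^{-1/2}w_*,\qquad
S_\ell=\frac{p}{n_\ell}\tS_\ell,\qquad
u=\frac{\tS_0^{1/2}\tilde w_*}{\sqrt{n_0}} .
\]

\begin{lemma}\label{lem:normal}
After a linear change of readout variable, the problem has penalty $\lambda\|v\|^2$, design matrix $Z_0H$, labels $y=\sqrt p\,Z_0u+\xi$, and error $\|Hv/\sqrt p-u\|^2$, where
\[
H=S_0^{1/2}Z_1S_1^{1/2}\cdots Z_LS_L^{1/2}
\]
and $Z_0,\dots,Z_L$ are independent matrices with i.i.d.\ $\mathcal{N}(0,1/p)$ entries.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:normal}]
Replace $v$ by $\Gamma_{L+1}^{1/2}v$. By polar decomposition, $\Sigma_\ell^{1/2}\Gamma_{\ell+1}^{1/2}=O_\ell\tS_\ell^{1/2}$ with $O_\ell$ orthogonal. Put $Z_\ell=G_\ell O_\ell/\sqrt p$. Then $\Sigma_0^{1/2}F\Gamma_{L+1}^{1/2}/\sqrt{n_0}=O_0H/\sqrt p$ and $\Sigma_0^{1/2}w_*/\sqrt{n_0}=O_0u$, which gives each assertion.
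\end{proof}

\section{Asymptotic learning curves}

We let $p\to\infty$ with $n_\ell/p\to\alpha_\ell\in(0,\infty)$, and write $\epsilon=\lim\epsilon_p$. As in \cite{zvp}, the ridgeless limit $\lambda\downarrow0$ is taken afterwards.

\begin{assumption}\label{ass}
For each $\ell$, the spectral distribution of $\tS_\ell$ converges weakly to the law of a random variable $\sigma_\ell\in(0,\infty)$. For each $z>0$, the following limit exists and is finite:
\[
\psi(z)=\lim\frac1{n_0}\tilde w_*^\top\tS_0(zI+\tS_0)^{-1}\tilde w_* .
\]
\end{assumption}

This is Assumption 3.1 of \cite{zvp}, with one convention of that paper made explicit: no spectral mass escapes to $0$ or $\infty$. Without it, the equations defining $\kappa_\ell$ below need not have solutions. We assume no moments of $\sigma_\ell$ and no bounds on the extreme eigenvalues.

For $0<\zeta<\alpha_\ell$, define $\kappa_\ell=\kappa_\ell(\zeta)>0$ and $\mu_\ell=\mu_\ell(\zeta)\in(0,1)$ by
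\begin{equation}\label{eq:kappa}
\frac{\zeta}{\alpha_\ell}=\E\frac{\sigma_\ell}{\kappa_\ell+\sigma_\ell},
\qquad
\mu_\ell=1-\frac{\alpha_\ell}{\zeta}\E\frac{\sigma_\ell^2}{(\kappa_\ell+\sigma_\ell)^2}
=\frac{\alpha_\ell}{\zeta}\E\frac{\kappa_\ell\sigma_\ell}{(\kappa_\ell+\sigma_\ell)^2}.
\end{equation}
Thus $\kappa_\ell$ is a smooth decreasing bijection from $(0,\alpha_\ell)$ onto $(0,\infty)$, and differentiating the first equation gives $-\zeta\kappa_\ell'=\kappa_\ell/\mu_\ell$. We abbreviate
\[
r_\ell=\frac{1-\mu_\ell}{\mu_\ell},\qquad R=\sum_{\ell=0}^Lr_\ell,\qquad g(z)=z\psi(z).
\]
At finite size, $g$ is a nonnegative combination of functions $z/(z+\sigma)$, so it satisfies $0\le g'\le g/z$ and $-2g/z^2\le g''\le0$. By the Arzel\`a--Ascoli theorem, the convergence to $g$ is locally uniform, and the limit is continuously differentiable, nondecreasing, and concave.

\begin{prop}[Proposition 3.1 of \cite{zvp}]\label{prop:ridge}
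Under Assumption \ref{ass}, for each $\lambda>0$ the equation
\begin{equation}\label{eq:zeta}
\lambda=\frac{1-\zeta}{\zeta}\prod_{\ell=0}^L\frac{\zeta\kappa_\ell(\zeta)}{\alpha_\ell}
\end{equation}
has a unique solution $\zeta$ in $(0,\zeta_*)$, where $\zeta_*=\min\{1,\alpha_0,\dots,\alpha_L\}$. The limit $\epsilon$ exists, and
\begin{equation}\label{eq:ridge}
[1+(1-\zeta)R]\,\epsilon=\Big(\sum_{\ell=1}^Lr_\ell\Big)\kappa_0\psi(\kappa_0)-\frac{\kappa_0^2}{\mu_0}\psi'(\kappa_0)+R\zeta\eta^2 .
\end{equation}
\end{prop}
\begin{proof}[Proof of Proposition \ref{prop:ridge}]
We analyze one layer in \S\ref{sec:layer} and derive the proposition from it in \S\ref{sec:curve}. That derivation also shows that the right side of \eqref{eq:zeta} decreases from $\infty$ to $0$ on $(0,\zeta_*)$. It yields \eqref{eq:ridge} in the form
\begin{equation}\label{eq:ridge2}
[1+(1-\zeta)R]\,\epsilon=(1+R)\,g(\kappa_0)-(1+r_0)\,\kappa_0g'(\kappa_0)+R\zeta\eta^2 .
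\end{equation}
The two forms agree because $zg'=z\psi+z^2\psi'$ and $1+r_0=1/\mu_0$.
\end{proof}

The main theorem of \cite{zvp} is the ridgeless limit of this formula.

\begin{prop}[Proposition 3.2 of \cite{zvp}]\label{prop:ridgeless}
Let $\amin=\min\{\alpha_1,\dots,\alpha_L\}$, or $\amin=\infty$ if $L=0$. When $\amin<\alpha_0$, let $\kmin=\kappa_0(\amin)$. Under Assumption \ref{ass},
\[
\lim_{\lambda\downarrow0}\epsilon=
\begin{cases}
\displaystyle\Big(\sum_{\ell=1}^Lr_\ell\Big)\kappa_0\psi(\kappa_0)-\frac{\kappa_0^2}{\mu_0}\psi'(\kappa_0)+R\eta^2, & \alpha_0,\amin>1,\\[2.5ex]
\displaystyle\frac{\kmin\psi(\kmin)+\amin\eta^2}{1-\amin}, & \amin<1,\ \amin<\alpha_0,\\[2.5ex]
\displaystyle\frac{g(0^+)+\alpha_0\eta^2}{1-\alpha_0}, & \alpha_0<1,\ \alpha_0\le\amin,
\end{cases}
\]
where the first line is evaluated at $\zeta=1$. If $\|\tilde w_*\|^2=O(n_0)$, then $g(0^+)=0$.
\end{prop}
\begin{proof}[Proof of Proposition \ref{prop:ridgeless}]
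As $\lambda\downarrow0$, we have $\zeta\uparrow\zeta_*$. If every $\alpha_\ell>1$, then all terms of \eqref{eq:ridge} are continuous at $\zeta=1$, which gives the first line.

In the other two cases, $\zeta_*=\alpha_j<1$ for some $j$. Then $\kappa_j\to0$, so $\mu_j\to0$ by dominated convergence, and $R\to\infty$. Divide \eqref{eq:ridge2} by $R$. The term containing $g'$ vanishes in the limit. If $\alpha_0>\zeta_*$, this is because $(1+r_0)\kappa_0g'(\kappa_0)$ stays bounded. If $\alpha_0=\zeta_*$, it is because $r_0\le R$ and, by concavity, $0\le\kappa_0g'(\kappa_0)\le g(\kappa_0)-g(0^+)\to0$. Hence
\[
(1-\zeta_*)\lim_{\lambda\downarrow0}\epsilon=\lim_{\zeta\uparrow\zeta_*}g(\kappa_0(\zeta))+\zeta_*\eta^2 ,
\]
which gives the last two lines. Finally, $g(z)\le z\limsup\|\tilde w_*\|^2/n_0$.
\end{proof}

The term $g(0^+)$ does not appear in \cite{zvp}, and vanishes for the normalized teachers used in that paper's special cases. It cannot be dropped for arbitrary teachers. A teacher that places order-one signal on a single eigenvalue tending to zero has $\psi(z)\propto1/z$, and that signal acts as label noise.

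\section{What does one Gaussian layer do?}\label{sec:layer}

All matrices below have deterministic dimensions of order $p$, and we write $\tau(A)=p^{-1}\tr A$ whatever the size of $A$. A sequence of random variables $\Theta_p$ is \emph{tame} if $\limsup\E|\Theta_p|^\nu<\infty$ for every $\nu\ge1$, and \emph{negligible} if $\E|\Theta_p|^\nu\to0$ for every $\nu\ge1$. Sums and products of tame sequences are tame. A tame sequence times a negligible one is negligible, and so is a tame sequence that tends to zero in probability.

We use three standard estimates for a standard Gaussian vector $\gamma$ and a standard Gaussian matrix $G$:
\begin{itemize}
\item[(G1)] If $Q$ is symmetric and $\nu\ge2$, then $\E|\gamma^\top Q\gamma-\tr Q|^\nu\le c_\nu\|Q\|_F^\nu$. After diagonalizing $Q$, this is the Marcinkiewicz--Zygmund inequality.
\item[(G2)] If $G$ is $m\times n$ and $t\ge0$, then $\mathbb{P}(\|G\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{davidson}.
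\item[(G3)] If $G$ is $k\times2k$ with $k\ge4$, and $t\ge1$, then its smallest singular value satisfies $\mathbb{P}\big(1/s_{\min}(G)\ge e\sqrt{2k}\,t/(k+1)\big)\le t^{-(k+1)}$ \cite[Proposition 10.4]{halko}.
\end{itemize}

For a positive-semidefinite matrix $A$, let $d_A(\kappa)=\tau[A(A+\kappa I)^{-1}]$. We describe $A$ by the ridge at which this quantity takes a prescribed value.

\begin{definition}
A sequence of random positive-semidefinite matrices $A$ is \emph{regular} if:
\begin{itemize}
\item[(R1)] There is a decreasing bijection $\Lambda_A$ from an interval $(0,\alpha_A)$ onto $(0,\infty)$ such that $d_A(\Lambda_A(t))\to t$ in probability for each $t$.
\item[(R2)] For each sufficiently small $\delta>0$, the $\lceil\delta p\rceil$-th largest eigenvalue of $A$ and its reciprocal are tame.
\end{itemize}
\end{definition}

Since $d_A$ is monotone, it converges to $\Lambda_A^{-1}$ locally uniformly on $(0,\infty)$, in probability. Since $\kappa\,d_A(\kappa)$ is nondecreasing, $t\Lambda_A(t)$ is nonincreasing. For a constant $c>0$, the matrix $A/c$ is regular with $\Lambda_{A/c}=\Lambda_A/c$.

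Now let $A$ and $B$ be regular, and let $Z$ be independent of $(A,B)$ with i.i.d.\ $\mathcal{N}(0,1/p)$ entries. By rotation invariance, we may work in eigenbases of $A$ and $B$, with eigenvalues $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. Define
\[
C=A^{1/2}ZBZ^\top A^{1/2},\qquad M=(A^{-1}+ZBZ^\top)^{-1},\qquad N=(B^{-1}+Z^\top AZ)^{-1}.
\]
Zero eigenvalues are handled by continuity; for instance, $M=A^{1/2}(I+C)^{-1}A^{1/2}$. Let $N_{-i}$ be $N$ with $a_i$ set to zero, and let $M_{-j}$ be $M$ with $b_j$ set to zero. Writing $z_i$ for the $i$-th row and $\tilde z_j$ for the $j$-th column of $Z$, both as column vectors, put
\[
h_i=z_i^\top N_{-i}z_i,\qquad q_j=\tilde z_j^\top M_{-j}\tilde z_j .
\]
The Schur complement and Sherman--Morrison formulas give
\begin{equation}\label{eq:schur}
[(I+C)^{-1}]_{ii}=\frac1{1+a_ih_i},\qquad
M_{ii}=\frac{a_i}{1+a_ih_i},\qquad
(Z^\top MZ)_{jj}=\frac{q_j}{1+b_jq_j}.
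\end{equation}
These diagonal entries are all that we will need. Indeed, flipping the sign of a row of $Z$ conjugates $(I+C)^{-1}$ by a diagonal sign matrix, and flipping a column does the same to $Z^\top MZ$. Therefore
\begin{equation}\label{eq:sign}
\E[(I+C)^{-1}\mid A,B]\quad\text{and}\quad\E[Z^\top MZ\mid A,B]\quad\text{are diagonal.}
\end{equation}

\begin{lemma}\label{lem:tame}
The norms $\|M\|\le\|M_{-j}\|$ and $\|N\|\le\|N_{-i}\|$ are tame, uniformly in $i$ and $j$. Moreover, $C$ satisfies \emph{(R2)}.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:tame}]
If $\|A\|$ and $\|B\|$ are tame, the first claim is immediate from $M_{-j}\preceq A$ and $N_{-i}\preceq B$. The short argument for the general case and for (R2) is in Appendix \ref{app:tame}.
\end{proof}

\begin{lemma}\label{lem:layer}
The matrix $C$ is regular, with
\begin{equation}\label{eq:product}
\Lambda_C(t)=t\,\Lambda_A(t)\Lambda_B(t),\qquad 0<t<\min\{\alpha_A,\alpha_B\}.
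\end{equation}
Let $t$ solve $\Lambda_C(t)=1$, and put $h=1/\Lambda_A(t)$ and $q=1/\Lambda_B(t)$. Then
\[
\tau(N)-h,\qquad\tau(M)-q,\qquad\max_i|h_i-h|,\qquad\max_j|q_j-q|
\]
are all negligible.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:layer}]
The row $z_i$ is independent of $N_{-i}$, so (G1) and Lemma \ref{lem:tame} give $\E|h_i-\tau(N_{-i})|^\nu=O(p^{-\nu/2})$, uniformly in $i$. The difference $N_{-i}-N$ has rank at most one and lies between $0$ and $N_{-i}$, so $|\tau(N_{-i})-\tau(N)|\le\|N_{-i}\|/p$. The same holds for columns. Summing over $i$ and $j$ with $\nu$ large shows that
\[
\Delta=\max_i|h_i-\tau(N)|+\max_j|q_j-\tau(M)|
\]
is negligible.

The traces $\tau(M)$ and $\tau(N)$ are tame, and so are their reciprocals. To see this for $M$, keep only the first $k=\lceil\delta p\rceil$ diagonal entries in \eqref{eq:schur}, which gives $\tau(M)\ge\delta/(a_k^{-1}+\tau(N)+\Delta)$. The argument for $N$ is symmetric.

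Next, \eqref{eq:schur} gives
\[
d_C(1)=\frac1p\sum_i\frac{a_ih_i}{1+a_ih_i}=\frac1p\sum_iM_{ii}h_i .
\]
Replacing $h_i$ by $\tau(N)$ changes the $i$-th term of either sum by at most $M_{ii}\Delta$. Exchanging rows and columns leaves the nonzero spectrum of $C$ unchanged. Hence, up to negligible errors,
\begin{equation}\label{eq:fixed}
d_C(1)\approx\tau(M)\tau(N)\approx d_A\big(1/\tau(N)\big)\approx d_B\big(1/\tau(M)\big).
\end{equation}

The pair $(\tau(M),\tau(N))$ is tight in $(0,\infty)^2$. By \eqref{eq:fixed}, any subsequential limit $(q,h)$ in distribution satisfies $qh=\Lambda_A^{-1}(1/h)=\Lambda_B^{-1}(1/q)$ almost surely. Calling this common value $t$, we get
\[
h=1/\Lambda_A(t),\qquad q=1/\Lambda_B(t),\qquad t\,\Lambda_A(t)\Lambda_B(t)=1 .
\]
The function $t\Lambda_A(t)\Lambda_B(t)$ is strictly decreasing, because $t\Lambda_A(t)$ is nonincreasing. So the last equation has exactly one solution, and $(\tau(M),\tau(N),d_C(1))\to(q,h,t)$ in probability. By tameness, the four listed quantities are negligible.

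Finally, apply this result with $B/\lambda$ in place of $B$. For every $\lambda>0$, the equation $t\Lambda_A(t)\Lambda_B(t)=\lambda$ has a unique solution, and $d_C(\lambda)$ converges to it in probability. This is (R1) for $C$, with \eqref{eq:product}. Lemma \ref{lem:tame} supplies (R2).
\end{proof}

\section{From one layer to the learning curve}\label{sec:curve}

We now prove Proposition \ref{prop:ridge}. In the notation of Lemma \ref{lem:normal}, let
\[
B_L=S_L,\qquad B_\ell=S_\ell^{1/2}Z_{\ell+1}B_{\ell+1}Z_{\ell+1}^\top S_\ell^{1/2},\qquad K=Z_0B_0Z_0^\top .
\]
Then $B_0=HH^\top$, and $K$ is the Gram matrix of the training features.

\subsection{The self-consistent equation}

By Assumption \ref{ass} and \eqref{eq:kappa}, each $S_\ell$ is regular with $\Lambda_{S_\ell}=\kappa_\ell/\alpha_\ell$. The identity $I_p$ is regular with $\Lambda_{I_p}(t)=(1-t)/t$. Applying Lemma \ref{lem:layer} once per layer shows that every $B_\ell$ and $K$ are regular, with
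\[
\Lambda_{B_0}(t)=\frac1t\prod_{\ell=0}^L\frac{t\kappa_\ell(t)}{\alpha_\ell},\qquad\Lambda_K(t)=(1-t)\Lambda_{B_0}(t),\qquad 0<t<\zeta_* .
\]
Thus \eqref{eq:zeta} reads $\Lambda_K(\zeta)=\lambda$, and $\Lambda_K$ is a decreasing bijection from $(0,\zeta_*)$ onto $(0,\infty)$. Fix $\lambda$ and the corresponding $\zeta$, and write
\[
s=\Lambda_{B_0}(\zeta)=\frac{\lambda}{1-\zeta}.
\]

\subsection{The training objective}

The minimum of the ridge objective is $\lambda\,y^\top(K+\lambda I)^{-1}y$. We claim that
\begin{equation}\label{eq:value}
f_p(\lambda):=\frac1p\E\,y^\top(K+\lambda I)^{-1}y\ \longrightarrow\ f(\lambda):=\frac{\eta^2+g(\kappa_0)}{s}.
\end{equation}
The proof passes the teacher through the features and then through the data.

\paragraph{The features.} We first show that $T=u^\top(I+B_0/s)^{-1}u$ is tame and that $\E T\to g(\kappa_0)$. For $L=0$, this is the definition of $g$. For $L\ge1$, apply Lemma \ref{lem:layer} with $(A,B,Z)=(S_0,B_1/s,Z_1)$. Then $C=B_0/s$, $t=\zeta$, and $h=\alpha_0/\kappa_0$. By \eqref{eq:schur} and \eqref{eq:sign}, $\E T=\E\sum_iu_i^2/(1+a_ih_i)$. Moreover,
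\[
\Big|\frac1{1+a_ih_i}-\frac1{1+a_ih}\Big|=\frac{M_{ii}|h_i-h|}{1+a_ih}\le\frac{\|M\|\max_l|h_l-h|}{1+a_ih},
\]
and the last numerator is negligible. So $\E T=(1+o(1))\,u^\top(I+hS_0)^{-1}u\to g(\kappa_0)$. For tameness, note that $I+C=A^{1/2}M^{-1}A^{1/2}$ dominates both $I$ and $A/\|M\|$. This gives $T\le(1+\|M\|)\,u^\top(I+S_0)^{-1}u$, and the last factor is bounded.

\paragraph{The data.} From now on, apply Lemma \ref{lem:layer} with $(A,B,Z)=(I_p/\lambda,B_0,Z_0)$, keeping the standard basis of $\mathbb{R}^p$. Then
\begin{equation}\label{eq:data}
M=(K+\lambda I)^{-1},\qquad t=\zeta,\qquad q=1/s,\qquad h=\zeta s=s-\lambda .
\end{equation}
Average over the noise and use \eqref{eq:schur} and \eqref{eq:sign}. With $u_j$ now denoting coordinates in the eigenbasis of $B_0$, we get
\[
f_p(\lambda)=\eta^2\,\E\tau(M)+\E\sum_j\frac{u_j^2q_j}{1+b_jq_j}.
\]
Replacing every $q_j$ by $q$ turns the sum into $qT$, and changes it by at most $T\max_j|q_j-q|$, which is negligible. Since $\E\tau(M)\to q$, this proves \eqref{eq:value}.

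We will also need that $y^\top My/p$ is tame. It is at most $2\|\xi\|^2/(p\lambda)+2u^\top Z_0^\top MZ_0u$. Since $\lambda\le s$,
\begin{align*}
\lambda\,u^\top Z_0^\top MZ_0u&=\min_v\big\{\|Z_0(u-Hv)\|^2+\lambda\|v\|^2\big\}\\
&\le(1+\|Z_0\|^2)\min_v\big\{\|u-Hv\|^2+s\|v\|^2\big\}=(1+\|Z_0\|^2)\,T ,
\end{align*}
which is tame by (G2).

\subsection{The generalization error}

Train on all examples except the $i$-th, and let $e_i$ be the residual on that example. Since the example is independent of the fitted model, $\E e_i^2=\epsilon_{p-1}+\eta^2$, where $\epsilon_{p-1}$ is the error with one fewer example and all other parameters unchanged. Block inversion of $K+\lambda I$, followed by \eqref{eq:schur}, gives
\[
e_i=y_i-K_{i,-i}(K_{-i,-i}+\lambda I)^{-1}y_{-i}=\frac{(My)_i}{M_{ii}}=(\lambda+h_i)(My)_i .
\]
By \eqref{eq:data}, $\max_i|\lambda+h_i-s|$ is negligible, while $\|My\|^2/p\le y^\top My/(p\lambda)$ is tame. Averaging over $i$ therefore gives
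\[
\epsilon_{p-1}+\eta^2=\frac{s^2}{p}\E\|My\|^2+o(1)=-s^2f_p'(\lambda)+o(1).
\]
Each $f_p$ is convex in $\lambda$, so $f_p'$ lies between its left and right difference quotients. The limit $f$ is differentiable, as we check next, so \eqref{eq:value} implies $f_p'\to f'$. Adding one example to each problem in the sequence changes neither the ratios $\alpha_\ell$ nor Assumption \ref{ass}. Hence $\epsilon$ exists, and
\begin{equation}\label{eq:derivative}
\epsilon+\eta^2=-s^2f'(\lambda).
\end{equation}

To evaluate the derivative, regard $s$, $\lambda=(1-\zeta)s$, and $f$ as functions of $\zeta$, and let a dot denote $-\zeta\,d/d\zeta$. From $\dot\kappa_\ell=(1+r_\ell)\kappa_\ell$, we obtain
\[
\dot s=(1+R)s,\qquad
\dot\lambda=[1+(1-\zeta)R]\,s,\qquad
s\dot f=(1+r_0)\kappa_0g'(\kappa_0)-(1+R)\big(\eta^2+g(\kappa_0)\big).
\]
As $\dot\lambda>0$, the function $f$ is differentiable in $\lambda$, with $f'=\dot f/\dot\lambda$. So \eqref{eq:derivative} becomes
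\[
[1+(1-\zeta)R]\,(\epsilon+\eta^2)=(1+R)\big(\eta^2+g(\kappa_0)\big)-(1+r_0)\kappa_0g'(\kappa_0).
\]
This is \eqref{eq:ridge2}, and the proof of Proposition \ref{prop:ridge} is complete. \qed

\section{The Gibbs estimator}

The Bayesian result of \cite{zvp} needs no new estimates. Give $v$ the prior $\mathcal{N}(0,\Gamma_{L+1})$, and use a Gaussian likelihood of variance $\lambda$. Let $\epsilon_{\mathrm{Gibbs}}$ be the limiting mean error of a sample from the posterior.

\begin{prop}\label{prop:gibbs}
Under Assumption \ref{ass}, $\epsilon_{\mathrm{Gibbs}}=\epsilon+\prod_{\ell=0}^L\zeta\kappa_\ell(\zeta)/\alpha_\ell$. As $\lambda\downarrow0$, the product tends to $\prod_{\ell=0}^L\kappa_\ell(1)/\alpha_\ell$ if $\alpha_0,\amin>1$, and to zero otherwise.
\end{prop}
\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
In the variables of Lemma \ref{lem:normal}, the posterior has mean $\hat v$ and covariance $V=(I+H^\top Z_0^\top Z_0H/\lambda)^{-1}$. Sampling from it adds $\tau(HVH^\top)$ to the error. Here $HVH^\top=(B_0^{-1}+Z_0^\top Z_0/\lambda)^{-1}$ is the matrix $N$ in the setting of \eqref{eq:data}. By Lemma \ref{lem:layer}, $\E\tau(N)\to h=\zeta s$, which is the stated product. As $\lambda\downarrow0$, each $\kappa_\ell$ has a finite limit, and this limit is zero exactly when $\alpha_\ell=\zeta_*$.
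\end{proof}

\section{Discussion}

The whole learning curve is contained in the scalar function $f$ of \eqref{eq:value}. Depth enters $f$ only through the product $s$, which has one factor per layer. The layers contribute additively to the error because the sum $R$ is, up to a constant, the logarithmic derivative of this product. The three ridgeless phases correspond to whether $\zeta$ is stopped first by the number of examples, the narrowest hidden layer, or the input dimension.

Our results concern the mean error, with the limits taken in the order used in \cite{zvp}. We have not studied fluctuations, or ridges that shrink with $p$. Gaussianity is used to pass to eigenbases while keeping the entries of $Z$ independent, so other weight distributions would require an additional argument. The same is true of weights that are correlated across layers.

\appendix

\section{Derivation of Lemma \ref{lem:tame}}\label{app:tame}

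We treat the few large directions of $A$ separately from the rest, as is common in the study of benign overfitting \cite{bartlett}. Take $k=\lceil\delta p\rceil$, with $\delta$ small enough that $a_k$, $b_k$, $1/a_k$, and $1/b_{2k+1}$ are tame. Fix $j$, and let $J$ consist of the first $2k$ column indices other than $j$. Let $Z'$ be the block of $Z$ with rows $1,\dots,k$ and columns $J$, and let $\varsigma=s_{\min}(Z')$. By (G2) and (G3), $\|Z\|$ and $1/\varsigma$ are tame. Their laws do not depend on $j$.

By continuity, it suffices to bound $\|M_{-j}\|$ for invertible $A$. Split a vector as $v=(v',v'')$, where $v'$ contains its first $k$ coordinates. If $v^\top M_{-j}^{-1}v\le1$, then
\[
\|v''\|^2/a_k+b_{2k+1}\|(Z^\top v)_J\|^2\le1 .
\]
Hence $\|v''\|\le a_k^{1/2}$, and
\[
\varsigma\|v'\|\le\|Z'^\top v'\|\le\|(Z^\top v)_J\|+\|Z\|\,\|v''\|\le b_{2k+1}^{-1/2}+\|Z\|\,a_k^{1/2}.
\]
Taking the supremum over such $v$ gives
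\[
\|M_{-j}\|^{1/2}\le a_k^{1/2}+\varsigma^{-1}\big(b_{2k+1}^{-1/2}+\|Z\|\,a_k^{1/2}\big),
\]
which is tame uniformly in $j$. The bound for $N_{-i}$ follows by exchanging rows and columns.

For (R2), let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C$. The leading $k\times k$ block of $C$ dominates $a_kb_{2k+1}\varsigma^2I_k$, so $c_k\ge a_kb_{2k+1}\varsigma^2$. Setting the $k-1$ largest eigenvalues of both $A$ and $B$ to zero changes $A^{1/2}ZB^{1/2}$ by a matrix of rank at most $2k-2$, so $c_{2k}\le a_kb_k\|Z\|^2$. Thus $1/c_k$ and $c_{2k}$ are tame for every sufficiently small $\delta$, which gives (R2). \qed

\end{document}
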